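# Learning to Broadcast with Multiple Antennas: The Sample Complexity of the Expected and CVaR Capacities

Claude

*Autonomous unpublished manuscript*

**Abstract.** A base station that does not know the fading distribution can design a layered broadcast from channel samples. Karasik, Simeone, Jang, and Shamai showed that, with one transmit antenna, the number of samples needed grows only polylogarithmically with the signal-to-noise ratio (SNR). They left the multi-antenna case open. This paper treats $d\ge2$ antennas, with the best code for the true distribution as the benchmark. The criterion is the conditional value-at-risk (CVaR) rate of the worst $\beta$-fraction of clients, which is the expected rate when $\beta=1$. For two layers and SNR $P$, we prove that $P^{d-1}/(\beta\epsilon^d)$ samples are necessary and sufficient, up to logarithmic factors, to reach a small optimality gap $\epsilon$. The optimal gap therefore decays as $N^{-1/d}$ in the number of samples $N$. The lower bound holds for any larger number of layers, where it remains tight in $P$ and $\beta$, and it is unaffected by unlimited data from earlier deployments. The proofs require no formula for the capacity. The lower bound embeds conditional disclosure of secrets in the Gaussian channel, and the upper bound uses a concavity property of entropy power.

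## I. Introduction

Layered division multiplexing (LDM) lets each client of a broadcast decode as many sub-messages as its channel permits [3], [4]. A good design depends on the fading distribution, which is usually available only through measurements. Karasik et al. [1], [2] asked how many measurements are required. For a single-antenna base station (BS), they bounded the optimality gap of the CVaR rate by $O(\beta^{-1}\ln(1+P)\sqrt{\ln N/N})$. Since Gaussian LDM is optimal for one antenna [6], this is a guarantee against every code. The first open problem listed in [1] is the extension to multiple transmit antennas.

With several antennas the clients are no longer ordered by channel quality, and we know of no computable expression for the optimal rate. One might still expect that learning a few covariance matrices is enough. We show that it is not. Codes can exploit an arbitrary pattern of client directions at angular resolution about $\sqrt{\epsilon/P}$, and a BS that competes with them has to learn that pattern.

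*Related Work:* Our operational model is that of variable-to-fixed channel coding [5]. Gaussian layering for known multi-antenna Rayleigh fading is optimized in [8], and single-layer beamforming is learned from samples in [9]. To our knowledge, no sample complexity bounds relative to the best layered multi-antenna code were previously available.

For private messages, it is known that a finite set of channel states can be exploited in ways that a continuum cannot [10]–[12]. The degrees-of-freedom results [10], [11] fix the states and let the SNR grow. Here the SNR is finite, the messages are nested, and the number of states grows polynomially with $P/\epsilon$.

Our lower bound borrows a central idea from amortized conditional disclosure of secrets [13], [14]: a long secret is indexed by all predicates at once. The upper bound builds on derivative formulas for mutual information [15]–[17], Costa's argument for the concavity of entropy power [18], Bronshtein's theorem [20], and localized chaining [23].

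*Main Contributions:*

- We determine the two-layer sample complexity up to logarithmic factors, jointly in $P$, $\beta$, and $\epsilon$. For more layers we determine the exponents of $P$ and $\beta$, and bound that of $\epsilon$.
- We show that any two finite sets of directions at distance $\delta$ can be told apart by mutual information at SNR about $\delta^{-2}$. The margin is inverse polylogarithmic in $1/\delta$, whatever the sizes of the sets.
- We show that the decoding regions of all codes can be approximated by an explicitly bounded number of sets.
- We show that meta-learning cannot improve the worst-case sample complexity.

*Organization:* Section II gives the model and Section III the main theorem. Section IV collects two tools. Sections V and VI treat the lower and upper bounds, and Section VII concludes. Longer proofs are in the Appendix.

*Notation:* Rates are in nats. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $W^m=(W_1,\dots,W_m)$, and $\mu(g)=\int g\,d\mu$. The distance between the directions of unit vectors is $\varrho(u,u')=(1-|u^*u'|^2)^{1/2}$. Positive constants $c,C$ may change from line to line. They depend only on $d$ and, in upper bounds with a finite number $M$ of layers, on $M$.

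## II. System Model and Problem Definition

A BS with $d$ antennas sends $X\in\mathbb C^{d\times n}$ subject to $\|X\|^2\le nP$, where $P\ge1$. A single-antenna client knows its channel $h\in\mathcal H=\{h\in\mathbb C^d:\|h\|\le1\}$ and receives
$$Y_h=h^*X+Z,$$
where $Z$ has independent $\mathcal{CN}(0,1)$ entries. Thus $P$ plays the role of the product $SP$ in [1]. Let $L=\ln(1+P)$.

An *$M$-layer scheme* consists of rates $\rho_1,\dots,\rho_M\ge0$ and an arbitrary encoder for each $n$. The encoder maps independent uniform messages $W_m\in\{1,\dots,\lceil e^{n\rho_m}\rceil\}$ to $X$. Let $K_m$ be the set of channels $h$ for which $W^m$ can be recovered from $Y_h$ with error probability tending to zero. A Borel function $R$ is an *achievable rate profile* if, for some scheme,
$$0\le R(h)\le\sum_{m=1}^M\rho_m\mathbf 1\{h\in K_m\}\qquad\text{for all }h\in\mathcal H .$$
Let $\mathcal R_M$ be the set of these profiles, and let $\mathcal R_\infty=\bigcup_M\mathcal R_M$. Fano's inequality gives $R(h)\le\ln(1+P\|h\|^2)\le L$.

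For a fading distribution $\mu$ on $\mathcal H$ and $\beta\in(0,1]$, the CVaR rate is [1], [21]
$$\mathrm{CVaR}_\beta(R;\mu)=\max_{r\in\mathbb R}f_\mu(R,r),\qquad f_\mu(R,r)=r-\beta^{-1}\mu\big((r-R)^+\big).$$
The maximum is attained in $[0,L]$. The *CVaR capacity* is
$$C_{\beta,M}(\mu)=\sup_{R\in\mathcal R_M}\mathrm{CVaR}_\beta(R;\mu).$$
For $\beta=1$ it is the expected capacity.

A possibly randomized learner maps $N$ independent samples from $\mu$ to a profile $\hat R\in\mathcal R_M$. Its optimality gap is $C_{\beta,M}(\mu)-\mathrm{CVaR}_\beta(\hat R;\mu)$. The *sample complexity* $N^\star$ is the smallest $N$ for which some learner has gap at most $\epsilon$ with probability at least $3/4$, for every $\mu$.

## III. Optimality Gap and Sample Complexity

**Theorem 1.** Fix $d\ge2$ and $2\le M\le\infty$. Let $P\ge1$, $\beta\in(0,1]$, $\epsilon\in(0,1/3]$, and $\Lambda=\ln(P/\epsilon)$.

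(a) If $\epsilon\le c\Lambda^{-12}$, then
$$N^\star\ge c\,\Lambda^{-13d-12}\,\frac{P^{d-1}}{\beta\,\epsilon^{d}} .$$

(b) For all these parameters,
$$N^\star\le C\Lambda^{C}\,\frac{P^{d-1}}{\beta\,\epsilon^{\alpha}},\qquad 
\alpha=\begin{cases}d,&M=2,\\ d+\tfrac12,&3\le M<\infty,\\ 2d-1,&M=\infty.\end{cases}$$

For two layers the bounds match. In particular, at any fixed $P$ and $\beta$, the best guaranteed gap is $N^{-1/d}$ up to powers of $\ln N$.

For every $M\ge2$ and $\epsilon=(\ln P)^{-13}$, the sample complexity is $P^{d-1}/\beta$ up to powers of $\ln P$. A second antenna thus changes the dependence on the SNR from polylogarithmic to linear. The quantity $P^{d-1}$ is also the order of the codebook size familiar from limited-feedback downlink transmission [22].

The choice of benchmark matters. For Gaussian LDM with successive decoding, each decoding region is an intersection of at most $M$ half-spaces in the variable $hh^*$. These regions have VC dimension $O(Md^2\ln(2M))$, so the best *Gaussian* allocation can be learned with a number of samples polylogarithmic in $P$. Theorem 1 gives the cost of approaching capacity itself.

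## IV. Information Profiles

An *input* is a pair $(U,X)$, where $U$ is an auxiliary variable and $X\in\mathbb C^{d\times T}$ has finite moments of all orders. Its second-moment matrix and *information profile* are
$$Q=\frac1T\,\mathbb E[XX^*],\qquad \phi(h)=\frac1T\,I(X;Y_h\mid U),\quad h\in\mathbb C^d .$$

**Proposition 1.** (i) For all $h,h'$ and $s\ge1$,
$$|\phi(h)-\phi(h')|\le2\sqrt{(h-h')^*Q(h-h')},\qquad 0\le\phi(h)-\phi(h/\sqrt s)\le\ln s .$$

(ii) Suppose $X$ takes finitely many values, and let $\mathsf N(v,z)=z\exp\phi(v/\sqrt z)$ for $z>0$. Along any line with direction $(\dot v,\dot z)$,
$$\mathsf N''\le2(\mathsf N/z)\,\dot v^*Q\dot v .$$

*Proof:* See Appendix A.

For $\dot v=0$, part (ii) is Costa's concavity of entropy power. We need the joint statement in the direction and the noise level.

**Proposition 2.** Fix $\eta>0$ and nonnegative rates $\rho_j$, and suppose $\operatorname{tr}Q\le P$. In each case below there is a scheme with these rates such that $h\in K_m$ whenever every $j\le m$ satisfies $\rho_j=0$ or $i_j(h)\ge\rho_j+\eta$.

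(i) $X$ is a function of $(U_0,\dots,U_M)$, and $i_j(h)=T^{-1}I(U_j;Y_h\mid U_0,\dots,U_{j-1})$.

(ii) $M=2$, $(U,X)$ is any input, $i_1(h)=\ln(1+h^*Qh)-\phi(h)$, and $i_2(h)=\phi(h)$.

*Proof:* See Appendix B.

Part (ii) shows that a highly structured second layer can be used while the first layer still obtains the Gaussian total $\ln(1+h^*Qh)$, less $\phi(h)$.

## V. Lower Bound

### A. Separating Two Sets of Directions

By Proposition 2(ii), it is desirable that $\phi$ be small at weak clients and large at strong clients. This can be arranged even when their directions are finely interleaved.

**Proposition 3.** Let $\delta>0$ be sufficiently small and $\lambda=\ln(1/\delta)$. There is a number $a=a(d,\delta)$ with the following property. Let $\mathcal A,\mathcal B$ be finite sets of unit vectors with $\varrho(u,u')\ge\delta$ for all $u\in\mathcal A$ and $u'\in\mathcal B$. Then there is an input $(S,V)$ whose columns have squared norm at most $C\lambda^8\delta^{-2}$, and whose profile $\psi$ satisfies
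$$\psi\le a-c\lambda^{-5}\ \text{ on }\mathcal A,\qquad \psi\ge a\ \text{ on }\mathcal B .$$

*Proof:* See Appendix C.

### B. A Hard Family of Fading Distributions

Assume the hypothesis of Theorem 1(a). With suitable constants, set
$$\Delta=c\Lambda^{-5},\quad \tau=\frac{16\epsilon}{\Delta},\quad p=\frac{\Delta}{100\Lambda},\quad \kappa=144d\,\tau\Lambda,\quad q=\frac\kappa p,\quad \delta^2=\frac{C\tau\Lambda^8}{P}.$$
Then $q\asymp\epsilon\Lambda^{12}$ and $\delta^2\asymp\Lambda^{13}e^{-\Lambda}$. Taking the constant in the hypothesis small makes $\Lambda$ large, makes $\delta$ and $\tau\Lambda$ small, and gives $q\le1/2$.

Let $P_0=P/d$, $P_1=1/(4d)$, and $z_2=2$. Define $z_1$ by
$$z_2+P_1=(1-p)(z_1+P_1).\tag{1}$$
Since $2p\le z_1-z_2\le3p$, we have $3>z_1>z_1-\kappa>z_2>z_2-\kappa>1$.

We need a set $\mathcal U$ of $K\ge c\delta^{-(2d-2)}$ unit vectors, pairwise at distance at least $\delta$, with
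$$\frac1K\sum_{u\in\mathcal U}uu^*=\mathbf I/d.\tag{2}$$
Take $u=(1,t)/\sqrt{1+\|t\|^2}$, where all real and imaginary parts of $t\in\mathbb C^{d-1}$ range over $\{\pm s(1+i/n_0):0\le i\le n_0\}$, with $n_0=\lfloor1/(12d\delta)\rfloor$. By continuity, some $s^2\in[1/8,1/2]$ makes the average of $|u_1|^2$ equal to $1/d$. Sign and permutation symmetry then give (2). The separation follows from $\varrho(u,u')\ge\|t-t'\|/(4d)$.

Put $p_1=p$ and $p_2=1-p$. For $\omega:\mathcal U\to\{1,2\}$, define $\nu_\omega$ by drawing $u$ uniformly from $\mathcal U$ and setting
$$h=\begin{cases}u/\sqrt{z_m-\kappa}&\text{with probability }(1-q)p_m,\quad m=1,2,\\ u/\sqrt{z_{\omega(u)}}&\text{with probability }q.\end{cases}$$
Call clients of the last kind *rare*. Let $\mu_\omega$ be $\beta\nu_\omega$ plus mass $1-\beta$ at a fixed point $u_0/\sqrt{z_2-\kappa}$, with $u_0\in\mathcal U$.

Our prior makes the values $\omega(u)$ independent, with $\Pr[\omega(u)=m]=p_m$. Write $\bar\nu=\mathbb E\,\nu_\omega$ and
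$$C^*=\ln\frac{z_1+P_0}{z_1+P_1}+(1-p)\ln\Big(1+\frac{P_1}{z_2}\Big).$$

**Proposition 4.** (i) Every $R\in\mathcal R_\infty$ satisfies $\bar\nu(R)\le C^*$.

(ii) There are $0\le r_1\le r_2\le L$, independent of $\omega$, with $p_1r_1+p_2r_2\ge C^*+4\epsilon$ and the following property. For each $\omega$, some two-layer scheme delivers rate at least $r_m$ to all clients in the support of $\nu_\omega$ whose noise level is $z_m$ or $z_m-\kappa$, for $m=1,2$.

*Proof:* See Appendix D.

### C. Proof of Theorem 1(a)

Let $R^\circ$ equal $r_m$ at the noise levels $z_m$ and $z_m-\kappa$. Evaluating $f_{\mu_\omega}$ at $r=r_2$ for the scheme in Proposition 4(ii) gives $C_{\beta,M}(\mu_\omega)\ge\nu_\omega(R^\circ)$. Since $\mu_\omega\ge\beta\nu_\omega$, every profile satisfies $\mathrm{CVaR}_\beta(R;\mu_\omega)\le\nu_\omega(R)$. The learner's gap is therefore at least
$$G=\nu_\omega(R^\circ-\hat R).$$

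For fixed $\hat R$, the quantity $G$ is a sum of functions of the individual values $\omega(u)$, each with range at most $2qL/K$. By Proposition 4, its prior mean is at least $4\epsilon$.

Let $\mathcal S$ be the set of directions of the rare samples, so that $\mathbb E|\mathcal S|\le N\beta q$. Given the samples and the learner's randomness, $\omega$ is known on $\mathcal S$ and retains its prior law elsewhere. Hence
$$\mathbb E[G\mid\text{data}]\ge4\epsilon-\frac{2qL|\mathcal S|}{K},\qquad \operatorname{Var}(G\mid\text{data})\le\frac{q^2L^2}{K}\le\epsilon^2 .$$
The last inequality holds because $q^2L^2\le C\epsilon^2\Lambda^{26}$ and $K\ge c\Lambda^{-13}e^\Lambda$.

Suppose $N\le\epsilon K/(8\beta q^2L)$. By Markov's inequality, the conditional mean is at least $3\epsilon$ with probability at least $3/4$. Chebyshev's inequality then gives $\Pr[G>\epsilon]\ge9/16$, so the learner fails for some $\omega$. Finally,
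$$\frac{\epsilon K}{8\beta q^2L}\ge\frac{c}{\beta\epsilon\Lambda^{25}}\Big(\frac{P}{\epsilon\Lambda^{13}}\Big)^{d-1},$$
which is the stated bound. ∎

### D. Consequence for Meta-Learning

Reference [1] proposes reducing the sample complexity by using data from earlier deployments. The proof above allows the learner to know the prior, and independent deployments give no further information about $\omega$. We obtain the following.

**Corollary 1.** Under the hypothesis of Theorem 1(a), there is a law for the deployments under which every learner with fewer samples than the bound in (a) has gap above $\epsilon$ with probability at least $9/16$. This remains true if it knows the exact fading distributions of arbitrarily many independent earlier deployments.

## VI. Upper Bound

### A. Approximating the Decoding Regions of All Codes

**Proposition 5.** For $\gamma\in(0,1/3]$, there is a finite family $\mathcal K_\gamma$ of Borel subsets of $\mathcal H$ with
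$$\ln|\mathcal K_\gamma|\le C\ln^C(P/\gamma)\,P^{d-1}\gamma^{1-\alpha}$$
and the following property. For each $R\in\mathcal R_M$, there is $R'\in\mathcal R_M$ such that $R'\ge R-\gamma$ and $\{R'\ge r\}\in\mathcal K_\gamma$ for all $r\in\mathbb R$.

*Proof:* See Appendix E.

### B. Empirical CVaR Maximization

Let $\gamma_0=\epsilon/8$. Let $\mathcal Q$ be the finite set of profiles in $\mathcal R_M$ that take values in $(\gamma_0/2)\mathbb Z$ and whose superlevel sets lie in $\mathcal K_{\gamma_0/2}$. By Proposition 5 and rounding down, every achievable profile is bounded above by $\gamma_0$ plus a member of $\mathcal Q$.

With $\hat\mu$ the empirical distribution, the learner selects
$$(\hat R,\hat r)\in\arg\max_{R\in\mathcal Q,\ r\in[0,L]}f_{\hat\mu}(R,r).\tag{3}$$
Appendix F shows that this rule attains Theorem 1(b). The analysis uses the fact that a nearly optimal profile differs little, on average, from its coarser approximations. This saves a factor $1/\epsilon$ over uniform convergence.

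## VII. Conclusion

With multiple transmit antennas, learning a near-optimal layered broadcast has a sample complexity exponential in the number of antennas. For two layers it is $P^{d-1}/(\beta\epsilon^d)$ up to logarithmic factors.

Three limitations remain. The exponent of $\epsilon$ is not determined for three or more layers. The lower bound does not cover a constant gap as $P\to\infty$. Finally, the results are information-theoretic: the codes use very long blocks, and no efficient implementation of (3) is claimed.

## Appendix

### A. Proof of Proposition 1

We use the following identities [15]–[17]. Consider the real channel $\Sigma^{1/2}X+Z$ with standard Gaussian noise, and let $\Phi$ be the posterior covariance of $X$. Along a smooth curve of positive semidefinite matrices $\Sigma$,
$$I'=\tfrac12\mathbb E\operatorname{tr}(\Phi\Sigma'),\qquad I''=\tfrac12\mathbb E\operatorname{tr}(\Phi\Sigma'')-\tfrac12\mathbb E\operatorname{tr}(\Phi\Sigma'\Phi\Sigma').$$
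The second identity is needed only for finitely valued $X$. Both hold conditionally on $U$.

In our model, $\Sigma$ is twice the real representation of $\Gamma\otimes\mathbf I_T$, where $\Gamma=hh^*$. Let $E$ be the complex $d\times d$ error covariance of estimating a column of $X$ from $(U,Y_h)$, averaged over the columns. Then $\phi'=\operatorname{tr}(E\Gamma')$ and $E\preceq Q$. Also $h^*Eh\le1$, because $Y_h$ estimates $h^*X$ with unit error per symbol. Thus $|\phi'|\le2(\dot h^*Q\dot h)^{1/2}$, and the derivative of $\phi$ in the logarithm of the channel gain lies in $[0,1]$. This proves (i).

For (ii), take $\Gamma=vv^*/z$. Its derivative has the form $wv^*+vw^*$, so it has at most one positive and one negative eigenvalue. Consequently $B=\Phi^{1/2}\Sigma'\Phi^{1/2}$ has at most $2T$ eigenvalues of each sign, and $(\operatorname{tr}B)^2\le2T\operatorname{tr}B^2$. By Jensen's inequality,
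$$\phi''+(\phi')^2\le\operatorname{tr}(E\Gamma'').$$
Therefore
$$\mathsf N''\le e^\phi\operatorname{tr}\big(E(z\Gamma''+2\dot z\Gamma')\big)=e^\phi\operatorname{tr}\big(E(vv^*)''\big)\le2e^\phi\,\dot v^*Q\dot v .\qquad∎$$

### B. Proof of Proposition 2

(i) Scale $X$ down slightly so that the power constraint is strict. By Proposition 1(i), this changes each $i_j$ by an arbitrarily small amount, uniformly on $\mathcal H$. Generate a random superposition code over $k$ blocks, with the $U_0$ sequence known to all, and replace codewords that violate the power constraint by zero. Decode successively by thresholding information densities.

Every conditional output density is at most $\pi^{-T}$. By Jensen's inequality, its logarithm is at least $-T\ln\pi$ minus the conditional mean of $\|y-h^*X\|^2$. Hence the information densities have moments of every order, bounded uniformly in $h$. At channels satisfying the rate conditions with margin $\eta/2$, the average error probability is therefore $O(k^{-s})$ for every $s$.

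A union bound gives one code that works at all such points of a $1/k$-net of $\mathcal H$. Channels at distance $1/k$ have output laws within total variation $\sqrt{kTP}/k\to0$. Each remaining channel can thus use the decoder of a neighboring net point.

(ii) Take $k$ independent copies $(U^{(i)},X^{(i)})$ and an independent Haar unitary $\Theta$ of size $kT$. Put
$$X'=[X^{(1)}\cdots X^{(k)}]\,\Theta,\qquad U'=(U^{(1)},\dots,U^{(k)},\Theta).$$
The input $(U',X')$ has the same $Q$ and $\phi$.

The vector $A=h^*X'$ has a uniform direction independent of its norm, and $\|A\|^2/(kT)\to h^*Qh$ in $L^1$. Couple it with a vector $A_G$ of independent $\mathcal{CN}(0,h^*Qh)$ entries having the same direction. Then $\mathbb E\|A-A_G\|^2=o(k)$. Apply Proposition 1(i) to the input with rows $A,A_G$ and the channels $(1,0)$, $(0,1)$; compare [19]. This gives
$$\frac1{kT}I(X';Y_h)\to\ln(1+h^*Qh).$$
The convergence is uniform on $\mathcal H$ by equicontinuity. Now use (i) with $U_1=U'$ and $U_2=X'$. ∎

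### C. Proof of Proposition 3

Let $e_i$ denote the standard basis vectors, and put $c_0=(20d)^{-1/2}$.

*1) Labeling directions.* Draw $\theta$ uniformly from $[0,1)$. List the vectors
$$\xi=2^k\iota\,e_i+(\theta+o)e_1,$$
where $2\le i\le d$, $\iota\in\{1,\sqrt{-1}\}$, $o\in\{0,1/4\}$, and $k$ is an integer with $c_0/8\le2^k\le\sqrt{2d}/\delta$. List one of them twice. This gives $\xi_1,\dots,\xi_\ell$ with $\ell\asymp\lambda$.

For a unit vector $u$ with $|u_1|\ge c_0$, put $t=\bar u/\bar u_1$ and $\alpha_j=\operatorname{Re}(t^{\mathsf T}\xi_j)$. Its *label* $x\in\mathbb F_2^\ell$ has $x_j=b$ when $\alpha_j\bmod1\in[b/2,(b+1)/2)$. Call $u$ *good* if $|u_1|\ge c_0$ and every $\alpha_j$ is at distance at least $1/(80\ell)$ from $\frac12\mathbb Z$. A uniformly random $u$, independent of $\theta$, is bad with probability at most
$$(d-1)c_0^2+\frac{4\ell}{80\ell}\le0.1 .$$

Good vectors at distance at least $\delta$ have different labels. Indeed, $\|t-t'\|\ge\delta$, so some real coordinate of $t-t'$ has magnitude in $[\delta/\sqrt{2d},\,2/c_0]$. Multiplication by a listed $2^k$ moves this magnitude into $[1/4,1/2)$. The corresponding values of $\alpha_j$ lie in different quarters of the circle, and the two bits with $o=0,1/4$ identify the quarter.

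*2) Sending a bit only to clients with $x_j=b$.* Let
$$\mathcal Y_b=\Big\{\frac{1-b}2+\frac{i}{2\ell^4}:0\le i\le\ell^4\Big\}.$$
Split the bit into uniformly random shares $(m_y)_{y\in\mathcal Y_b}$ whose sum modulo two is the bit. In the slot for $y$, transmit
$$\ell^2\big[m_y(\xi_j-ye_1)+De_1\big].$$
The dither $D$ is drawn afresh in each slot. Its real part is uniform on $\{1,\dots,B\}$ and its imaginary part is independently uniform on $[0,B]$, where $B=\lceil C\ell^2/\delta\rceil$. The transmitted column has squared norm at most $C\ell^8/\delta^2$.

After rescaling, a good client observes
$$m_y(t^{\mathsf T}\xi_j-y)+D+Z/(\ell^2\bar u_1).$$

If $x_j=b$, every $\alpha_j-y$ is at least $1/(80\ell)$ from an integer. The real part modulo one determines $m_y$ with error probability at most $e^{-c\ell^2}$. For large $\ell$, the bit is thus recovered with error probability at most $\ell^{-2}$.

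If $x_j\ne b$, some $\alpha_j-y$ is within $1/(4\ell^4)$ of an integer. Flipping that share shifts the observation by an integer, a purely imaginary number, and this small remainder. The first two shifts have size at most $C/\delta$, so the choice of $B$ makes them change the law of $D$ by at most $\ell^{-2}/2$ in total variation. The remainder changes the noise law by at most $\ell^{-2}/4$. The laws of the entire block under the two values of the bit are therefore within total variation $\ell^{-2}$.

*3) Disclosing a secret to an arbitrary set of labels.* Following the idea of [13], [14], we index bits by all $J=2^{2^\ell}$ functions $g:\mathbb F_2^\ell\to\mathbb F_2$. Let $\mathsf T_j^bg$ be $g$ with its $j$th argument shifted by $b$. Draw independent uniform bits $s_j(g)$ for $0\le j\le\ell$, except that $s_\ell(g)=0$ whenever $g(0)=1$. Define
$$m_{j,b}(g)=s_{j-1}(g)+s_j(\mathsf T_j^bg),\qquad1\le j\le\ell,\quad b\in\{0,1\}.$$
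Send each of these bits by Step 2 with the corresponding $(j,b)$, using independent shares and dithers. Call the resulting block $V_0$. Its length is $T=2\ell J(\ell^4+1)$.

Fix a label $x$, and let $\mathbf m_x$ collect the $\ell J$ bits $m_{j,x_j}(g)$. Starting from $g_0=g$, put $g_j=\mathsf T_j^{x_j}g_{j-1}$. Different starting points give paths involving disjoint variables, and
$$\sum_{j=1}^\ell m_{j,x_j}(g_{j-1})=s_0(g)+s_\ell(g_\ell),\qquad g_\ell(0)=g(x).$$
If $g(x)=1$, the bits on this path reveal $s_0(g)$. If $g(x)=0$, they are uniform and independent of $s_0(g)$.

For a nonzero function $g_*$, let the secret $S_*$ consist of the $J/2$ independent bits $s_0(g)+s_0(g+g_*)$, one for each pair $\{g,g+g_*\}$. If $g_*(x)=0$, both members are revealed in half of the pairs and neither is revealed in the others. If $g_*(x)=1$, exactly one member of every pair is revealed. Hence
$$I(S_*;\mathbf m_x)=\tfrac14J\ln2\cdot\mathbf 1\{g_*(x)=0\}.$$

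Let $Y$ be the output of a good client with label $x$. By Fano's inequality, $H(\mathbf m_x\mid Y)\le\ell J\,h_{\rm b}(\ell^{-2})$, where $h_{\rm b}$ is the binary entropy. Each of the other $\ell J$ bits passes through an independent binary-input channel whose two output laws are within total variation $\ell^{-2}$. Such a channel is a degraded version of an erasure channel that reveals its input with probability $\ell^{-2}$. These outputs therefore add at most $J\ln2/\ell$ to the information about $S_*$. For large $\ell$,
$$|I(S_*;Y)-I(S_*;\mathbf m_x)|\le0.01\,J\ln2.\tag{4}$$
For a bad client we use only $0\le I(S_*;Y)\le\frac12J\ln2$.

*4) Symmetrization.* Transmit $V=\Omega V_0$, where $\Omega$ is an independent Haar unitary. Client $u$ then acts as the uniformly distributed vector $\Omega^*u$.

Given $(\Omega,\theta)$, let $g_*$ vanish exactly on the labels of the good vectors $\Omega^*u$ with $u\in\mathcal A$. It is nonzero, because the repeated entry in Step 1 makes some labels impossible. By Step 1, it equals one on the labels of good vectors coming from $\mathcal B$.

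Take $S=(\Omega,\theta,S_*)$. The chain rule gives
$$T\psi(u)=I(V;Y_u\mid\Omega,\theta)-I(S_*;Y_u\mid\Omega,\theta).$$
The first term is a number $A$ independent of $u$, $\mathcal A$, and $\mathcal B$, since the construction of $V$ does not involve $g_*$. By (4), the second term, in units of $J\ln2$, is at least $0.9\cdot0.24>0.2$ on $\mathcal A$. It is at most $0.01+0.1\cdot0.5<0.1$ on $\mathcal B$.

Set $a=(A-0.1J\ln2)/T$. The resulting margin is $0.1J\ln2/T\ge c\lambda^{-5}$. ∎

### D. Proof of Proposition 4

(i) Pass to a subsequence of block lengths along which the second-moment matrices of the codes converge to $Q$. For a fixed direction $u$, the four noise levels form a degraded scalar broadcast channel with input $u^*X$ and power $u^*Qu$.

Bergmans' converse [6] partitions $[0,u^*Qu]$ into one interval per receiver. The additional rate decoded by the receiver with noise level $z$ is at most the integral of $1/(z+y)$ over its interval. Under $\bar\nu$, the probabilities of being at least as strong as the levels $z_1,\ z_1-\kappa,\ z_2,\ z_2-\kappa$ are
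$$1,\qquad1-qp,\qquad1-p,\qquad(1-p)(1-q).$$
As in the marginal utility method [7], the expected rate in direction $u$ is at most the integral of the largest of the four weighted integrands. Since $qp=\kappa$, for all $y\ge0$,
$$\frac{1-qp}{z_1-\kappa+y}\le\frac1{z_1+y},\qquad\frac{1-q}{z_2-\kappa+y}\le\frac1{z_2+y}.$$
The expected rate in direction $u$ is thus at most $\Xi(u^*Qu)$, where
$$\Xi(s)=\int_0^s\max\Big\{\frac1{z_1+y},\frac{1-p}{z_2+y}\Big\}\,dy .$$
This function is increasing and concave. Jensen's inequality and (2) give $\bar\nu(R)\le\Xi(P_0)$. By (1), the two integrands cross at $y=P_1$, so $\Xi(P_0)=C^*$.

(ii) Apply Proposition 3 to $\mathcal A=\omega^{-1}(1)$ and $\mathcal B=\omega^{-1}(2)$. The constants in $\Delta$ and $\delta$ are chosen so that the margin is at least $\Delta$ and the columns of $V$ have squared norm at most $P_0/(4\tau)$.

With probability $\tau$, send $\sqrt2V$. Otherwise send independent $\mathcal{CN}(0,P_1\mathbf I)$ columns. The second-moment matrix is at most $(P_1+P_0/2)\mathbf I\preceq P_0\mathbf I$. Add an independent Gaussian signal to bring it to $P_0\mathbf I$. Let $U$ consist of the added signal, the random choice of block, and $S$. Then
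$$\phi(u/\sqrt z)=\ln(1+P_1/z)+\tau\chi(u,z),\qquad\chi(u,z)=\psi\big(u\sqrt{2/z}\big)-\ln(1+P_1/z).$$

Put $a'=a-\ln(1+P_1/2)$. The power bound gives $|a'|\le\Lambda$ and $|\chi(u,z)|\le\Lambda$ for $z\ge1$. By Propositions 1(i) and 3,
$$\chi(u,z_1)\le a'-\Delta+2p\ \text{ on }\mathcal A,\qquad\chi(u,z_2)\ge a'\ \text{ on }\mathcal B.\tag{5}$$
Choose the positive rates
$$\rho_1=\ln\frac{z_1+P_0}{z_1+P_1}-\tau\Big(a'-\frac\Delta2\Big),\qquad\rho_2=\ln\Big(1+\frac{P_1}{z_2}\Big)+\tau\Big(a'-\frac\Delta8\Big).$$

The functions in Proposition 2(ii) are
$$i_1=\ln\frac{z+P_0}{z+P_1}-\tau\chi,\qquad i_2=\ln\Big(1+\frac{P_1}z\Big)+\tau\chi .$$
By (5), $i_1>\rho_1$ at level $z_1$ on $\mathcal A$, and $i_2>\rho_2$ at level $z_2$ on $\mathcal B$.

Both logarithmic terms have derivative at most $-1/(48d)$ on $[1,3]$. Lowering $z$ by $\kappa$ raises them by at least $3\tau\Lambda$, which exceeds $\tau(|\chi|+|a'|+\Delta/2)$. In every direction, therefore, $i_1>\rho_1$ for $z\le z_1-\kappa$, and $i_2>\rho_2$ for $z=z_2-\kappa$.

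These are finitely many strict inequalities, so Proposition 2(ii) supplies the scheme, with $r_1=\rho_1$ and $r_2=\rho_1+\rho_2$. Finally,
$$\rho_1+(1-p)\rho_2\ge C^*+\tau\Big(\frac{3\Delta}8-p\Lambda\Big)\ge C^*+\frac{\tau\Delta}4=C^*+4\epsilon .\qquad∎$$

### E. Proof of Proposition 5

We use Bronshtein's theorem [20]: concave functions on a fixed box in $\mathbb R^k$ that are uniformly bounded and uniformly Lipschitz have a $\gamma$-net in the supremum norm of logarithmic size $O(\gamma^{-k/2})$.

It suffices to prove the proposition with rate loss $C\gamma$, or $(L+3)\gamma$ when $M=\infty$, and then rescale $\gamma$. All our families include $\emptyset$ and $\mathcal H$.

Fix a scheme. By Proposition 1(i), the functions $n^{-1}H(W^m\mid Y_h)$ are Lipschitz in $h$, uniformly in $n$. By Fano's inequality they tend to zero on $K_m$, and hence do so uniformly. Given $\eta>0$, we can therefore fix one $n$ such that
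$$H(W^m\mid Y_h)\le n\eta\qquad\text{for all }m\text{ and all }h\in K_m.\tag{6}$$
The profiles $\phi_m=n^{-1}I(X;Y_h\mid W^m)$ then satisfy $\phi_{m-1}-\phi_m\ge\rho_m-\eta$ on $K_m$.

*1) Local coordinates.* For finite $M$, take $\eta=\gamma$. Clients with $P\|h\|^2\le\gamma$ have rate at most $\gamma$ and can be discarded. Up to a phase, every other channel can be written as
$$h=\frac{u+B_ue/\sqrt P}{\sqrt{2^k\zeta}},\qquad(e,\zeta)\in\mathcal D=[-1,1]^{2d-2}\times[1,2].$$
Here $u$ belongs to a net of $CP^{d-1}$ directions of radius $1/\sqrt{2P}$, the map $B_u$ is a real-linear isometry onto $u^\perp$, and $1\le2^k\le2P/\gamma$. Partition the remaining channels among these $CP^{d-1}\ln(P/\gamma)$ patches.

On a patch with center $h_c$, let $F=\zeta\exp(\phi_m(h)-\phi_m(h_c))$. Proposition 1 and $Q\preceq P\mathbf I$ show that
$$C^{-1}\le F\le C,\qquad F\text{ is }C\text{-Lipschitz},\qquad F-C\|e\|^2\text{ is concave on }\mathcal D.\tag{7}$$

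*2) Any finite $M$.* Apply Bronshtein's theorem in dimension $2d-1$, and round the values $\phi_m(h_c)$. Each $\phi_m$ is then within $\gamma$ of a function $\tilde\phi_m$ from a fixed list of logarithmic size $C\ln^C(P/\gamma)P^{d-1}\gamma^{1/2-d}$.

We may assume $\rho_m\le L$, since otherwise $K_m$ is empty. Round $\rho_m$ down to $\tilde\rho_m\in\gamma\mathbb Z$, and let
$$B_m=\{\tilde\phi_{m-1}-\tilde\phi_m\ge\tilde\rho_m-3\gamma\}.$$
This set contains all retained channels of $K_m$, and $\phi_{m-1}-\phi_m\ge\rho_m-6\gamma$ on it. Proposition 2(i), with $U_m=W_m$, serves the sets $B_1\cap\dots\cap B_m$ at layer rates $(\rho_m-7\gamma)^+$. This gives $\alpha=d+1/2$.

*3) Two layers.* The following lemma saves one dimension by approximating only the sign of a function.

**Lemma 1.** For each constant $A$, there is a family of subsets of $\mathcal D$, of logarithmic size $O(\gamma^{1-d}\ln(1/\gamma))$, with the following property. If $\Psi$ is bounded by $A$ and $A$-Lipschitz, and $\Psi-A\|e\|^2$ is concave, then some member $B$ satisfies
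$$\{\Psi\ge8\gamma\}\subseteq B\subseteq\{\Psi>-8\gamma\}.$$

*Proof:* Using supporting hyperplanes, write $\Psi=\inf_j[a_j(e)+s_j\zeta]$. Each $a_j$ is $A\|e\|^2$ plus an affine function, and all coefficients are uniformly bounded.

If $|s_j|<\gamma$, replace $s_j$ by zero. Otherwise multiply the whole $j$th term by a number in $(1/2,1]$ that puts its slope in $\{\pm2^i\gamma:i\ge0\}$. The new infimum is at least $4\gamma$ where $\Psi\ge8\gamma$, and at most $-4\gamma$ where $\Psi\le-8\gamma$.

Grouping terms by slope, the new infimum equals $\min_s[G_s(e)+s\zeta]$, with $O(\ln(1/\gamma))$ possible slopes. Each $G_s-A\|e\|^2$ is concave, bounded, and Lipschitz in $2d-2$ variables. Approximate each $G_s$ within $\gamma$ by Bronshtein's theorem, and let $B$ be the set where the resulting minimum is nonnegative. ∎

Set $i_1=\ln(1+h^*Qh)-\phi_1$ and $i_2=\phi_1$. Since $\phi_0\le\ln(1+h^*Qh)$ and $\phi_2=0$, we have $i_m\ge\rho_m-\gamma$ on $K_m$. On a patch, with $F$ formed from $\phi_1$,
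$$i_m-\rho_m+\gamma=(-1)^m\ln\frac{F}{b_mw_m},$$
where $b_m>0$ is constant and
$$w_1=\zeta\,\frac{1+h^*Qh}{1+h_c^*Qh_c},\qquad w_2=\zeta .$$
Both $w_m$ are convex in $(e,\zeta)$. They also satisfy the first two bounds in (7); for $w_1$, apply Proposition 1(i) to a Gaussian input.

If $b_m\notin[C^{-2},C^2]$, the sign is constant, and we take the whole patch or none of it. Otherwise $\Psi=F-b_mw_m$ satisfies the hypotheses of Lemma 1, and $|\ln(F/(b_mw_m))|\le C|\Psi|$. For $m=2$, apply the lemma to $\Psi+8\gamma$. For $m=1$, apply it to $\Psi-8\gamma$ and take the complement.

Combining the patches gives sets $B_m$ such that, among the retained channels,
$$K_m\subseteq B_m\subseteq\{i_m\ge\rho_m-C\gamma\}.$$
They come from a family of logarithmic size $C\ln^2(P/\gamma)(P/\gamma)^{d-1}$. Proposition 2(ii) serves $B_1$ and $B_1\cap B_2$ with rate loss $C\gamma$. This gives $\alpha=d$.

*4) Unrestricted number of layers.* Suppose the scheme has $M'$ layers, and take $\eta=\gamma/M'$ in (6). Let $U_0=\sqrt{\gamma/P}\,X+Z_0$, with independent unit Gaussian noise in all $dn$ entries. Then $I(W^{M'};U_0)\le n\gamma$. Hence the numbers $\bar\rho_j=n^{-1}H(W_j\mid U_0,W^{j-1})$ satisfy
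$$\sum_{j\le m}\bar\rho_j\ge\sum_{j\le m}\rho_j-\gamma\qquad\text{for all }m.$$

Partition the directions into $C(P/\gamma^2)^{d-1}$ cells of diameter at most $\gamma/(4\sqrt P)$ after phase alignment. In each cell that meets $K_m$, round the infimum of the norm over $K_m$ down to a multiple of $\gamma/(8\sqrt P)$. Let $K_m'$ contain the channels of that cell whose norm is at least this value. These nested sets contain $K_m$ and come from a family of logarithmic size $C(P/\gamma^2)^{d-1}\ln(P/\gamma)$.

For $h'\in K_m'$, there is $h\in K_m$ with $h=\vartheta h'+e$, where $|\vartheta|\le1$ and $\|e\|\le\gamma/(2\sqrt P)$. Therefore
$$hh^*\preceq(1+\gamma)h'h'^*+(1+\gamma^{-1})ee^*\preceq(1+\gamma)h'h'^*+\frac\gamma P\mathbf I .$$
Thus $Y_h$ is a degraded version of $(Y_{\sqrt{1+\gamma}h'},U_0)$. By (6),
$$n^{-1}I\big(W_j;Y_{\sqrt{1+\gamma}h'}\mid U_0,W^{j-1}\big)\ge\bar\rho_j-\eta,\qquad j\le m .$$

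Transmit $\sqrt{1+\gamma}\,X$ with probability $1/(1+\gamma)$ and zero otherwise, and include this choice in $U_0$. Proposition 2(i) serves the sets $K_m'$ at layer rates $(\bar\rho_j/(1+\gamma)-2\eta)^+$. The total loss is at most $(L+3)\gamma$. This gives $\alpha=2d-1$. ∎

### F. Proof of Theorem 1(b)

Let $\gamma_j=2^j\gamma_0$, and let $J\le C\Lambda$ be the first index with $\gamma_J\ge L$. Write $\mathcal K^{(j)}=\mathcal K_{\min(\gamma_j/2,\,1/3)}$. Since $\alpha\ge2$, Proposition 5 lets us choose
$$v_0=C\Lambda^CP^{d-1}\epsilon^{1-\alpha}\ge L/\gamma_0$$
such that $v_j=2^{-j}v_0$ exceeds both $\ln|\mathcal K^{(j)}|$ and $\ln(8J)$ for $0\le j\le J$. Assume
$$\beta N\ge8J^2Lv_0/\gamma_0,\tag{8}$$
which is of the order claimed.

The lower-tail Chernoff bound is $\Pr[\mu(A)-\hat\mu(A)>\sqrt{2s\mu(A)/N}]\le e^{-s}$. Take $s=4v_j$ and a union bound. With probability at least $7/8$,
$$\mu(A)-\hat\mu(A)\le\sqrt{8v_j\mu(A)/N}\tag{9}$$
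for all $1\le j\le J$ and all $A=A'\setminus A''$ with $A'\in\mathcal K^{(j)}$ and $A''\in\mathcal K^{(j-1)}$.

Start from $(R_0,r_0)=(\hat R,\hat r)$, and let $G=C_{\beta,M}(\mu)-f_\mu(R_0,r_0)$. This is an upper bound on the optimality gap. Recursively choose $R_j\in\mathcal R_M$ with $R_j\ge R_{j-1}-\gamma_j$ and superlevel sets in $\mathcal K^{(j)}$. Put
$$r_j=r_{j-1}-\gamma_j,\qquad D_j=(r_j-R_j)^+ .$$
Then $L\ge D_0\ge D_1\ge\dots\ge D_J=0$. Since $f_\mu(R_j,r_j)\le C_{\beta,M}(\mu)$,
$$\mu(D_{j-1}-D_j)\le\mu(D_0-D_j)\le\beta(2\gamma_j+G).\tag{10}$$

Moreover, $D_{j-1}-D_j$ is the integral over $t\in[0,L]$ of the indicator of
$$\{R_j\ge r_j-t\}\setminus\{R_{j-1}\ge r_{j-1}-t\}.$$
Apply (9) to these sets, followed by the Cauchy–Schwarz inequality, (10), and (8). This gives
$$
\begin{aligned}
f_{\hat\mu}(R_0,r_0)-f_\mu(R_0,r_0)&=\beta^{-1}\sum_{j=1}^J(\mu-\hat\mu)(D_{j-1}-D_j)\\
&\le\sum_{j=1}^J\sqrt{\frac{8Lv_j(2\gamma_j+G)}{\beta N}}\le\sqrt{\gamma_0(2\gamma_0+G)}\le\frac{3\gamma_0+G}2 .
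\end{aligned}\tag{11}
$$

Now fix a maximizer $(R^\dagger,r^\dagger)$ of $f_\mu$ over $\mathcal Q\times[0,L]$. Its value is nonnegative and at least $C_{\beta,M}(\mu)-\gamma_0$. Thus $(r^\dagger-R^\dagger)^+$ lies in $[0,L]$ and has mean at most $\beta L$. It follows that $f_{\hat\mu}(R^\dagger,r^\dagger)$ has variance at most $L^2/(\beta N)\le\gamma_0^2/8$.

With probability at least $7/8$, Chebyshev's inequality and (3) therefore give
$$f_{\hat\mu}(R_0,r_0)\ge f_{\hat\mu}(R^\dagger,r^\dagger)\ge C_{\beta,M}(\mu)-2\gamma_0 .$$
Combining this with (11) yields $G\le2\gamma_0+(3\gamma_0+G)/2$. Hence $G\le7\gamma_0<\epsilon$ with probability at least $3/4$. ∎
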